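\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\tQ}{\widetilde{Q}}

\title{The exact exponent in Hoeffding's inequality for sums of dependent random variables with small overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U$ be an average of $[0,1]$-valued functions of independent random variables, each variable being used by at most a fraction $1/k$ of the functions. By Hoeffding's inequality, $U$ exceeds its mean by $\sqrt{s/2k}$ with probability at most $e^{-s}$. We ask for the true deviation at this confidence level. Let $M(s)$ be the largest mean of $U$ under a product measure of relative entropy at most $s$. We prove that $\P[U>M(s)+\delta\sqrt{s/k}\,]\leq e^{-s}$ for all $s>0$, provided that no family of $\lceil k\rceil$ pairs of variables is used by more than a fraction $\beta_0(\delta)$ of the functions. A matching lower bound holds for $s\geq 32\delta^{-4}$, and a condition of this form on pairs is necessary. The constant $\beta_0(\delta)$, which we do not compute, depends on $\delta$ alone: the functions are arbitrary, they may have any number of arguments, and no symmetry is assumed. Under the same condition we obtain large deviation rates at speed $k$, and a Bernstein inequality with the true variance and the same error term. The results apply to complete and incomplete $U$-statistics, and to averages of any bounded graph parameter over the $d$-vertex induced subgraphs of $\mathcal{G}(n,p)$, as long as $d=o(n)$.
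\end{abstract}

\section{Prologue, related work and main results}

\subsection{Sums of functions of independent random variables}

Many sums of weakly dependent random variables are dependent for a simple reason: the summands are computed from a common pool of independent variables. This paper looks for the exact form of Hoeffding's inequality for such sums. We first fix the model and recall the classical bound.

Write $[N]=\{1,\ldots,N\}$ and let $k\geq 1$ be real. A \emph{$k$-scheme} is a list of sets $S_1,\ldots,S_m\subseteq[N]$, with weights $w_a\geq 0$ that add up to one, such that
\[ \sum_{a:\, i\in S_a} w_a\leq \frac1k\quad\text{for every } i\in[N]. \]
Let $\xi_1,\ldots,\xi_N$ be independent random variables, with values in arbitrary measurable spaces and joint law $\mu=\mu_1\otimes\cdots\otimes\mu_N$. We consider
\[ U=\sum_{a=1}^m w_aX_a, \]
where each $X_a$ is a measurable $[0,1]$-valued function of $(\xi_i)_{i\in S_a}$. We call these functions \emph{kernels}.

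\begin{thm}[Hoeffding, 1963; Finner, 1992]\label{classical}
For every $k$-scheme and every $s>0$,
\[ \P\left[U\geq \E[U]+\sqrt{\frac{s}{2k}}\,\right]\leq e^{-s}. \]
\end{thm}

Hoeffding \cite{Hoeffding} treated independent summands and $U$-statistics. The general case follows from Finner's inequality \cite{Finner}; see Gavinsky et al.\ \cite{GLSS}, Ramon et al.\ \cite{RWG} and Pelekis et al.\ \cite{PRW}, and see Janson \cite{Janson} for dependency graphs.

Theorem \ref{classical} treats $U$ as if it were an average of $k$ independent coin tosses. Pelekis and Ramon \cite{PR} ask for sharp bounds on sums of dependent $[0,1]$-valued variables, with $U$-statistics and triangle counts among their examples. For $U$-statistics they refine the comparison with coin tosses and recover a ``missing factor''. Such a comparison cannot improve on the binomial exponent, and the true exponent can be much larger (see Section \ref{applications}).

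There is a natural candidate for the truth. One way to make $U$ large is to change the laws of the $\xi_i$ while keeping them independent, and the price of such a change is its Kullback-Leibler distance $D(\cdot\|\mu)$. We therefore set
\[ M(s)=\sup\left\{\E_\nu[U]:\ \nu=\nu_1\otimes\cdots\otimes\nu_N,\ \ \sum_{i=1}^N D(\nu_i\|\mu_i)\leq s\right\}. \]
This is the \emph{mean-field} prediction for the value that $U$ exceeds with probability $e^{-s}$. It can fail: if many summands test whether $\xi_1=\xi_2$, it is cheaper to make these two variables equal than to fix them both. We show that this is the only obstruction.

Define the \emph{overlap} $\beta$ of a $k$-scheme as the maximum, over all families $\Pi$ of at most $\lceil k\rceil$ two-element subsets of $[N]$, of the total weight of the sets $S_a$ that contain a member of $\Pi$. The \emph{codegree} of a pair is the total weight of the sets that contain it. If all codegrees are at most $\kappa/k$, then $\beta\leq2\kappa$. Our main result reads as follows.

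\begin{thm}\label{main}
For every $\delta\in(0,1)$ there is $\beta_0>0$, depending only on $\delta$, with the following property. For every $k$-scheme of overlap at most $\beta_0$, all independent variables and all kernels,
\begin{align}
\P\left[U> M(s)+\delta\sqrt{s/k}\,\right]&\leq e^{-s}\quad\text{for all } s>0,\label{upper}\\
\P\left[U\geq M(s)-\delta\sqrt{s/k}\,\right]&\geq e^{-s}\quad\text{for all } s\geq 32\delta^{-4}.\label{lower}
\end{align}
Inequality \eqref{lower} holds whatever the overlap is.
\end{thm}

Thus the quantiles of $U$ are determined up to an arbitrarily small multiple of the deviation in Theorem \ref{classical}. Lower tails are covered by passing to $1-X_a$. The hypothesis concerns pairs only, although a kernel may depend on any number of variables. It cannot be dispensed with, for any scheme.

\begin{thm}\label{converse}
Consider a $k$-scheme of overlap $\beta>0$, and let the $\xi_i$ be independent fair signs. There are kernels and a number $s\in[\beta^2k/25,\,2k]$ such that
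\[ \P\left[U>M(s)+\frac{\beta^2}{100}\sqrt{s/k}\,\right]>e^{-s}. \]
\end{thm}

Hence a sequence of schemes satisfies \eqref{upper}, for all variables and kernels and with some $\delta\to0$, if and only if its overlap tends to zero. Taking $s=xk$ in Theorem \ref{main} gives the exponent of large deviations at once.

\begin{cor}\label{ldp}
Consider a sequence of sums for which $k\to\infty$ and $\beta\to0$, and fix $x>0$ and $t\in\mathbb{R}$. If $\limsup M(xk)<t$, then eventually $\P[U\geq t]\leq e^{-xk}$. If $\liminf M(xk)>t$, then eventually $\P[U\geq t]\geq e^{-xk}$.
\end{cor}

For smaller deviations we obtain a bound that involves no optimisation.

\begin{cor}\label{bernstein}
Let $\delta\in(0,1)$, suppose that the overlap is at most $\beta_0(\delta)$, and set $\sigma^2=\sum_i\Var(\E[U|\xi_i])$, so that $\sigma^2\leq\Var(U)$. Then, for all $s>0$,
\[ \P\left[U>\E[U]+\sigma\sqrt{2s}+\frac{2s}{k}+\delta\sqrt{s/k}\,\right]\leq e^{-s}. \]
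\end{cor}

\begin{remark}
Two limitations should be kept in mind. The proof would give an extremely small value of $\beta_0(\delta)$, and we do not compute it. Also, the error in Theorem \ref{main} is additive, so the result does not address problems such as the upper tail of triangles in a sparse random graph, where the deviation of interest is $o(\sqrt{s/k})$.
\end{remark}

\subsection{$U$-statistics and random graphs}\label{examples}

Here are some schemes with small overlap. All weights are equal.

For a $U$-statistic of order $d$ in $n$ variables we have $k=n/d$ and $\beta\leq 2d/n$. More generally, consider an incomplete $U$-statistic with $m$ summands, in which each variable appears at most $r$ times and each pair of variables at most $r'$ times. Then $k=m/r$ and $\beta\leq 2r'/r$.

Next let the $\xi_i$ be the edge indicators of $\mathcal{G}(n,p)$, and take one summand for each set of $d$ vertices, depending on the graph induced there. Then $k=\binom n2/\binom d2$ and $\beta\leq 2d/n$. Triangles correspond to $d=3$, but any $d=o(n)$ is allowed. By contrast, the scheme for the number of isolated vertices, the other example in \cite{PR}, has $k=n/2$ and $\beta\geq1/2$.

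For a fixed kernel the rate in Corollary \ref{ldp} is known. It is due to Eichelsbacher and L\"owe \cite{EL} for $U$-statistics, and to Chatterjee and Varadhan \cite{CV} for subgraph counts with $p$ fixed. General mean-field theorems were initiated by Chatterjee and Dembo \cite{CD} and developed by Eldan \cite{Eldan}, Augeri \cite{Augeri}, Austin \cite{AustinGibbs} and Yan \cite{Yan}. They assume that the gradient of the function has low complexity. Results under structural assumptions include those of Basak and Mukherjee \cite{BM} for pair interactions, of Jain et al.\ \cite{JKR} for interactions of bounded order, and of Kozma and Samotij \cite{KS} for lower tails in hypergraphs of bounded uniformity. The last of these, which also uses codegree conditions and relative entropy, is the closest to our work. Bernstein inequalities for complete $U$-statistics are due to Arcones \cite{Arcones}, Maurer \cite{Maurer}, Minsker \cite{Minsker} and Minsker and Yao \cite{MY}, the last two for growing order. Ke \cite{Ke} treats incomplete $U$-statistics of order two.

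We are not aware of an earlier mean-field theorem for arbitrary kernels of unbounded order on a general scheme, or of a characterisation of the schemes for which one holds. When the sets $S_a$ are large, the speed $k$ is far smaller than the number of variables, so an error of size $o(N)$ in the exponent would be of no use.

\subsection{Locally independent measures}

Theorem \ref{main} comes from a statement in which the kernels do not appear. We write $Q_T$ for the marginal of a measure $Q$ on the coordinates in $T$, and $\TV$ for the total variation distance.

\begin{thm}\label{structure}
For every $\delta\in(0,1)$ there is $\beta_0>0$ with the following property. Consider a $k$-scheme of overlap at most $\beta_0$ and a product measure $\mu$ on a product of finite sets. Let $s>0$ and let $A$ be any event with $\mu(A)\geq e^{-s}$. Then there are a probability measure $Q$ supported on $A$ and a product measure $\nu$ such that
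\[ D(\nu\|\mu)\leq s\qquad\text{and}\qquad \sum_a w_a\,\TV(Q_{S_a},\nu_{S_a})\leq\delta\sqrt{s/k}. \]
\end{thm}

The proof has three parts. In Section \ref{stable} we choose $Q$ by minimising a penalised entropy. The second-order condition at the minimum gives variance inequalities in the spirit of spectral independence \cite{ALO}; this step is related to the entropy decrement arguments in \cite{AustinPinsker,JKR}. In Section \ref{smoothing} we show that, when codegrees are small, a measure of entropy $O(k)$ can hardly tell a kernel from a smoothed version of it. Smoothed kernels satisfy pointwise derivative bounds, by the semigroup method of Bakry and \'Emery (see \cite{BGL}). In Section \ref{local} we make the coordinates independent in two rounds. Those that depend little on the others are handled by a covariance argument. Only few of the remaining ones lie in a typical $S_a$, and they are handled by sampling, as in the work of Katz and Trevisan \cite{KT} on locally decodable codes. Section \ref{proofs} deduces the results stated above, and Section \ref{applications} computes two exponents explicitly.

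\section{Relative entropy and averaging operators}

We write $Q[f]$ for the mean of $f$ under $Q$, and $Q[f|T]$ for its conditional mean given the coordinates in $T$. The symbol $\E_a$ stands for the weighted average $\sum_aw_a(\cdot)$. The next lemma collects standard facts (see \cite{BLM}, Chapter 4). The last one follows from the variational formula for $D$ and Bennett's bound on $Q'[e^{\theta f}]$.

\begin{lemma}\label{standard}
Let $Q,Q'$ be probability measures and put $D=D(Q\|Q')$.
\begin{itemize}
\item[(a)] (Pinsker) $\TV(Q,Q')^2\leq D/2$.
\item[(b)] For every event $A$ we have $Q(A)\ln(1/Q'(A))\leq D+\ln2$.
\item[(c)] If $|f|\leq1$, $Q'[f]=0$ and $\theta>0$, then
\[ |Q[f]|\leq\frac{D+(e^\theta-1-\theta)Q'[f^2]}{\theta}\leq \frac D\theta+\theta e^\theta Q'[f^2]. \]
\end{itemize}
\end{lemma}

\begin{lemma}[Shearer]\label{shearer}
Let $\nu$ be a product measure on a product of finite sets, let $Q\ll\nu$ and put $\varphi(T)=D(Q_T\|\nu_T)$. For $T\subseteq S$ we have
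\[ \varphi(S)-\varphi(T)=D(Q_S\|Q_T\otimes\nu_{S\setminus T}). \]
The increment $\varphi(T\cup\{i\})-\varphi(T)$ is non-negative and non-decreasing in $T\not\ni i$. If a random set $T$ contains each $i$ with probability at most $\rho$, then $\E[\varphi(T)]\leq\rho D(Q\|\nu)$.
\end{lemma}
\begin{proof}
The identity is the chain rule. The increment is the mean distance from $\nu_i$ of the conditional law of coordinate $i$ given the coordinates in $T$. By convexity it grows with $T$. Hence $\varphi(T)\leq\sum_{i\in T}(\varphi([i])-\varphi([i-1]))$, and we take expectations.
\end{proof}

In particular $\E_a\varphi(S_a)\leq D(Q\|\nu)/k$ for every $k$-scheme. The following lemma allows us to save a little entropy at a small cost.

\begin{lemma}\label{shrink}
Let $\pi$ and $\mu$ be product measures, let $\eta\in(0,1)$ and let $\nu$ be the product of the measures $(1-\eta)\pi_i+\eta\mu_i$. Then
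\[ D(\nu\|\mu)\leq(1-\eta)D(\pi\|\mu)\quad\text{and}\quad \E_a\TV(\pi_{S_a},\nu_{S_a})\leq\sqrt{\eta D(\pi\|\mu)/k}. \]
\end{lemma}
\begin{proof}
The first bound is convexity. For the second, recall that the squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is convex, is subadditive over products, and satisfies $\TV^2\leq H^2\leq D$. Therefore
\[ \TV(\pi_S,\nu_S)^2\leq\sum_{i\in S}H^2(\pi_i,\nu_i)\leq\eta\sum_{i\in S}D(\pi_i\|\mu_i). \]
Average over $S=S_a$ and apply the Cauchy-Schwarz inequality.
\end{proof}

Given a product measure $\nu$, let $\sE_S$ be the operator that averages a function over the coordinates in $S$ with respect to $\nu_S$, and let $\Delta_S=\mathrm{Id}-\sE_S$. We abbreviate $\sE_{\{i\}},\Delta_{\{i\}}$ to $\sE_i,\Delta_i$. These operators commute. In the orthogonal Hoeffding decomposition $f=\sum_Tf_T$, the operator $\sE_S$ fixes $f_T$ if $S\cap T=\emptyset$ and annihilates it otherwise. Two well-known inequalities follow by comparing components. The first is the Efron-Stein inequality
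\begin{equation}\label{ES}
\sE_S(\Delta_Sf)^2\leq\sum_{j\in S}\sE_S(\Delta_jf)^2.
\end{equation}
The second (see \cite{MB}) states that, if each $g_a$ depends only on the coordinates in $S_a$, then
\begin{equation}\label{drop}
\Var_\nu(k\E_ag_a)\leq k\E_a\Var_\nu(g_a).
\end{equation}
Indeed, only the sets $S_a\supseteq T$ contribute to a component $T\neq\emptyset$, and their total weight is at most $1/k$.

For $L\subseteq[N]$ and $z\in[0,1]$ we set
\[ \sR^L_z=\prod_{i\in L}(\sE_i+z\Delta_i). \]
This Markov operator resamples each coordinate of $L$ independently with probability $1-z$. In Sections \ref{stable}--\ref{local} all spaces are finite.

\section{Stable measures}\label{stable}

Fix $\lambda\in(0,1/4]$, and let $J\subseteq[N]$ contain each element independently with probability $\lambda/2$. We call a probability measure $Q$ \emph{$\lambda$-stable} for a given $k$-scheme if every function $f$ satisfies
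\begin{equation}\label{stability}
\lambda k\,\E_a\Var_Q\big(Q[f|S_a]\big)+2\,\E_J\Var_Q\big(Q[f|J]\big)\leq\Var_Q(f).
\end{equation}

\begin{lemma}\label{existence}
If $\mu$ is a product measure and $\mu(A)\geq e^{-s}$, then there is a $\lambda$-stable measure $Q$ supported on $A$ with $D(Q\|\mu)\leq s/(1-2\lambda)$.
\end{lemma}
\begin{proof}
Among the probability measures $Q\ll\mu$ supported on $A$, choose one that minimises the continuous functional
\[ \Psi(Q)=D(Q\|\mu)-\lambda k\,\E_aD(Q_{S_a}\|\mu_{S_a})-2\,\E_JD(Q_J\|\mu_J). \]
By Lemma \ref{shearer},
\[ (1-2\lambda)D(Q\|\mu)\leq\Psi(Q)\leq\Psi(\mu(\cdot|A))\leq \ln(1/\mu(A))\leq s. \]
Let $Q[f]=0$. For small $|\varepsilon|$ the measure $Q^\varepsilon=(1+\varepsilon f)Q$ is admissible, and its marginal on $T$ is $(1+\varepsilon Q[f|T])Q_T$. So the second derivative of $D(Q^\varepsilon_T\|\mu_T)$ at $\varepsilon=0$ equals $\Var_Q(Q[f|T])$. The second derivative of $\Psi(Q^\varepsilon)$ is non-negative there, which is \eqref{stability}.
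\end{proof}

The core of the paper is the following result, which we prove in Section \ref{local}.

\begin{prop}\label{key}
For all $\lambda\in(0,1/4]$ and $C,\eta>0$ there is $\kappa>0$ with the following property. Let $Q$ be $\lambda$-stable for a $k$-scheme whose codegrees are at most $\kappa/k$, and let $\nu$ be the product of the one-dimensional marginals of $Q$. If $D(Q\|\nu)\leq kh^2$ for some $h\in(0,C]$, then
\[ \E_a\TV(Q_{S_a},\nu_{S_a})\leq\eta h. \]
\end{prop}

From now until the end of Section \ref{local}, $\nu$ denotes the product of the marginals of $Q$. All operators refer to $\nu$, and we discard the values that have probability zero under $\nu_i$. Given $\tau>0$, we put $\sR=\sR^{[N]}_{e^{-\tau}}$ and define a noisy version $\tQ$ of $Q$ by $\tQ[f]=Q[\sR f]$. Its marginals are again the $\nu_i$, and $D(\tQ\|\nu)\leq D(Q\|\nu)$ by data processing. Let
\[ I_i=D\big(\tQ\,\big\|\,\tQ_{[N]\setminus\{i\}}\otimes\nu_i\big). \]

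\begin{lemma}\label{noisy}
If $Q$ is $\lambda$-stable, then the following hold.
\begin{itemize}
\item[(a)] $\sum_iI_i\leq D(Q\|\nu)/\tau$.
\item[(b)] If each $g_a$ depends only on the coordinates in $S_a$, then
\[ \Var_{\tQ}(k\E_ag_a)\leq\lambda^{-1}k\,\E_a\Var_{\tQ}(g_a). \]
\item[(c)] Let $f=\sum_ac_ag_a$, where $c_a\geq0$, $\sum_ac_a\leq1$, $|g_a|\leq1$, and $g_a$ depends only on a set $T_a$ of at most $r$ coordinates. If $\sum_{a:j\in T_a}c_a\leq\kappa$ for every $j$, then
\[ \Var_{\tQ}(f)\leq3r\kappa(2/\lambda)^r. \]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $T$ contain each element independently with probability $z=e^{-\tau}$. Then $\tQ$ is the mean of $Q_T\otimes\nu_{[N]\setminus T}$. With $\varphi$ as in Lemma \ref{shearer}, joint convexity of $D$ gives
\[ I_i\leq\E[\varphi(T)-\varphi(T\setminus\{i\})]=\frac{z}{1-z}\,\E[\varphi(T\cup\{i\})-\varphi(T)]. \]
Since increments grow with the set, $\sum_i(\varphi(T\cup\{i\})-\varphi(T))\leq\varphi([N])$. Finally, $z/(1-z)\leq1/\tau$.

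For (b) and (c) we use the identity
\begin{equation}\label{total}
\Var_{\tQ}(f)=\Var_Q(\sR f)+Q\big[\sR f^2-(\sR f)^2\big].
\end{equation}
The expression in the last bracket is the variance of $f$ under a product measure.

(b) For $f=k\E_ag_a$, the Cauchy-Schwarz inequality and \eqref{stability} yield
\[ \Var_Q(f)=k\E_a\operatorname{Cov}_Q\big(g_a,Q[f|S_a]\big)\leq\big(k\E_a\Var_Q(g_a)\big)^{1/2}\big(\Var_Q(f)/\lambda\big)^{1/2}. \]
So the claim holds with $Q$ in place of $\tQ$. Apply this to the functions $\sR g_a$ in the first term of \eqref{total}, apply \eqref{drop} to the second term, and then use \eqref{total} for each $g_a$.

(c) The sum of $c_ac_b$ over the pairs $(a,b)$ with $T_a\cap T_b\neq\emptyset$ is at most $r\kappa$. Hence the second term of \eqref{total} is at most $r\kappa$. The function $\sR f$ has the same form as $f$, so it suffices to prove that $\Var_Q(f)\leq2r\kappa(2/\lambda)^r$. Consider
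\[ \hat f_J=\sum_ac_a(2/\lambda)^{|T_a|}\mathbf{1}_{\{T_a\subseteq J\}}\,g_a, \]
which depends only on the coordinates in $J$. At every point of the space, its mean over $J$ is $f$ and its variance over $J$ is at most $r\kappa(2/\lambda)^r$. Conditional expectation is the best predictor, so \eqref{stability} gives
\[ \Var_Q(f)\leq\E_J\Var_Q\big(Q[f|J]\big)+\E_JQ\big[(f-\hat f_J)^2\big]\leq\tfrac12\Var_Q(f)+r\kappa(2/\lambda)^r, \]
as required.
\end{proof}

\section{Smoothing}\label{smoothing}

We smooth the kernels by resampling both single coordinates and whole sets of the scheme. Define
\[ \sP_t=\exp\Big(-t\sum_i\Delta_i-tk\,\E_a\Delta_{S_a}\Big),\qquad t\geq0. \]
This is a Markov semigroup. It preserves $\nu$, commutes with every $\sE_S$, and does not enlarge the set of coordinates on which a function depends.

\begin{lemma}\label{derivatives}
Let $0\leq F\leq1$ and $G=\sP_{3\tau}F$. At every point of the space,
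\[ \sum_i\sE_i(\Delta_iG)^2\leq\frac1\tau\qquad\text{and}\qquad k\E_a\sum_{i,j\in S_a}\sE_{S_a}(\Delta_i\Delta_jG)^2\leq\frac1{\tau^3}. \]
\end{lemma}
\begin{proof}
Write the generator as $\mathcal{L}=-\sum_Tc_T\Delta_T$, where $T$ runs over the singletons, with $c_T=1$, and over the sets $S_a$, with $c_T=kw_a$. For any $g$,
\[ \mathcal{L}g^2-2g\mathcal{L}g=\sum_Tc_T\big(\sE_T(\Delta_Tg)^2+(\Delta_Tg)^2\big). \]
Take $g=\sP_{\tau-t}f$. Jensen's inequality gives
\[ \frac{d}{dt}\sP_t(\sP_{\tau-t}f)^2\geq\sum_Tc_T\sE_T\sP_t(\Delta_Tg)^2\geq\sum_Tc_T\sE_T(\Delta_T\sP_\tau f)^2. \]
Integrating over $[0,\tau]$ we obtain
\begin{equation}\label{reverse}
\sum_Tc_T\sE_T(\Delta_T\sP_\tau f)^2\leq\tau^{-1}\sP_\tau f^2.
\end{equation}
The first claim is the case $f=\sP_{2\tau}F$. Since all the operators commute, three applications of \eqref{reverse} give
\[ \sum_{T_1,T_2,T_3}c_{T_1}c_{T_2}c_{T_3}\,\sE_{T_1\cup T_2\cup T_3}(\Delta_{T_1}\Delta_{T_2}\Delta_{T_3}G)^2\leq\tau^{-3}. \]
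Keep only the terms with $T_1=S_a$, $T_2=\{i\}$, $T_3=\{j\}$ and $i,j\in S_a$. For these, $\Delta_{S_a}\Delta_i=\Delta_i$, and the second claim follows.
\end{proof}

The next lemma says that smoothing is harmless. It does not use stability.

\begin{lemma}\label{harmless}
For all $C,\eta>0$ there are $\tau,\kappa>0$ with the following property. Suppose that the codegrees are at most $\kappa/k$ and that $D(Q\|\nu)\leq kh^2$ for some $h\in(0,C]$. Then, for all kernels $F_a$,
\[ \E_a\big|Q[F_a]-\tQ[\sP_{3\tau}F_a]\big|\leq\eta h. \]
\end{lemma}
\begin{proof}
Put $Y_a=F_a-\sR\sP_{3\tau}F_a$, so that $|Y_a|\leq1$ and $\nu[Y_a]=0$. We have to bound $\E_a|Q[Y_a]|$.

Let each index $a$ arrive according to an independent Poisson process of rate $kw_a$, and let $J_t$ be the union of the sets $S_a$ that have arrived by time $t$. Fix $K>0$ and let $\Theta$ be the mean of the random operator $\sE_{[N]\setminus J_K}$. For $t\leq K$, Lemma \ref{shearer} gives
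\[ \frac d{dt}\E[\varphi(J_t)]=k\E_a\E[\varphi(J_t\cup S_a)-\varphi(J_t)]\geq k\E_a\E[\varphi(S_a)-\varphi(S_a\cap J_K)]. \]
As $\varphi\leq kh^2$, it follows that $\E_a\E[\varphi(S_a)-\varphi(S_a\cap J_K)]\leq h^2/K$. By the identity in Lemma \ref{shearer} and Pinsker's inequality,
\begin{equation}\label{firsthalf}
\E_a\big|Q[Y_a-\Theta Y_a]\big|\leq h\sqrt{2/K}.
\end{equation}

We now show that $\Theta Y_a$ is small in $L^2(\nu)$. The operator $\Theta$ multiplies the Hoeffding component indexed by $T\neq\emptyset$ by $\P[T\subseteq J_K]$. Each $i$ stays outside $J_K$ with probability $p_i\geq e^{-K}$, and two distinct elements both do so with probability at most $p_ip_je^{K\kappa}$. Chebyshev's inequality for $\sum_{i\in T}\mathbf{1}_{\{i\notin J_K\}}/p_i$ gives
\[ \P[T\subseteq J_K]\leq \frac{e^K}{|T|}+e^{K\kappa}-1. \]
The operator $\sR\sP_{3\tau}$ multiplies the same component by a number in $[e^{-7\tau|T|},1]$. Therefore
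\[ \nu[(\Theta Y_a)^2]\leq\big(7\tau e^K+e^{K\kappa}-1\big)^2. \]
Apply Lemma \ref{standard}(c) to $Q_{S_a}$ and $\nu_{S_a}$ with $\theta=Kh$. Since $\E_a\varphi(S_a)\leq h^2$, we get
\begin{equation}\label{secondhalf}
\E_a\big|Q[\Theta Y_a]\big|\leq \frac hK+hKe^{KC}\big(7\tau e^K+e^{K\kappa}-1\big)^2.
\end{equation}
Add \eqref{firsthalf} and \eqref{secondhalf}, choose $K$ large, and then choose $\tau$ and $\kappa$ small.
\end{proof}

\section{Local independence - Proof of Proposition \ref{key}}\label{local}

Fix $\lambda$ and $C$, and consider any sequence of schemes, measures and numbers $h$ as in the proposition, with $0<\kappa\to0$. All limits in this section refer to this sequence. It suffices to show that $\E_a\TV(Q_{S_a},\nu_{S_a})=o(h)$.

Choose kernels $F_a$ with $Q[F_a]-\nu[F_a]=\TV(Q_{S_a},\nu_{S_a})$. Given $\eta>0$, fix the $\tau$ of Lemma \ref{harmless} and put $G_a=\sP_{3\tau}F_a$. Since $\nu[G_a]=\nu[F_a]$ and $\eta$ is arbitrary, we only need to prove that
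\begin{equation}\label{goal}
\E_a\big(\tQ[G_a]-\nu[G_a]\big)=o(h).
\end{equation}

Set $\gamma=1/\ln\ln(1/\kappa)$, which tends to zero. Split the coordinates into a \emph{heavy} set $B=\{i:I_i>\gamma^4h^2\}$ and a \emph{light} set $L=[N]\setminus B$. By Lemma \ref{noisy}(a),
\begin{equation}\label{fisher}
\sum_iI_i\leq \frac{kh^2}{\tau}\qquad\text{and}\qquad|B|\leq\frac{k}{\tau\gamma^4}.
\end{equation}

\subsection{Interpolation}

Let $\Lambda\subseteq[N]$ and let $H_a$ be kernels. Differentiating $\sR^\Lambda_z$ with respect to $z$ gives
\begin{equation}\label{interpolation}
k\E_a\tQ[H_a-\sE_\Lambda H_a]=\int_0^1\sum_{i\in\Lambda}\tQ[V_i]\,dz,
\end{equation}
where
\[ V_i=k\E_ag_{a,i},\qquad g_{a,i}=\Delta_i\sR_z^{\Lambda\setminus\{i\}}H_a. \]
We suppress the dependence on $z$; all estimates below are uniform in it. Note that $|g_{a,i}|\leq1$, and that $g_{a,i}=0$ unless $i\in S_a$. Hence $|V_i|\leq1$. Also $\sE_iV_i=0$.

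Let $\xi$ have law $\tQ$. By substituting $\xi$ for all the arguments of $V_i$ except the $i$-th, we may regard $V_i$ as a random element of $L^2(\nu_i)$. Let $\bar V_i\in L^2(\nu_i)$ be its mean, and put $v_i=\E\|V_i-\bar V_i\|^2$. The function $V_i-\bar V_i$ is bounded by $2$. Under $\tQ_{[N]\setminus\{i\}}\otimes\nu_i$ it has mean zero and second moment $v_i$. Moreover $\tQ[\bar V_i]=\nu_i[\bar V_i]=0$. Parts (a) and (c) of Lemma \ref{standard} now give
\begin{equation}\label{twobounds}
|\tQ[V_i]|\leq\sqrt{2I_i}\qquad\text{and}\qquad|\tQ[V_i]|\leq\frac{2I_i}{\theta}+\theta e^\theta v_i.
\end{equation}
Take $\theta=uh$ in the second bound and use \eqref{fisher}. For any $\Lambda'\subseteq\Lambda$ we obtain
\[ \frac1{kh}\sum_{i\in\Lambda'}|\tQ[V_i]|\leq\frac2{\tau u}+ue^{uC}\,\frac1k\sum_{i\in\Lambda'}v_i. \]
Since the constant $u$ may be arbitrarily large, we conclude that
\begin{equation}\label{criterion}
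\sum_{i\in\Lambda'}v_i=o(k)\quad\text{implies}\quad\sum_{i\in\Lambda'}|\tQ[V_i]|=o(kh).
\end{equation}

\subsection{The light coordinates}

We apply the above with $\Lambda=L$ and $H_a=G_a$, in order to prove that
\begin{equation}\label{light}
\E_a\tQ[G_a-\sE_LG_a]=o(h).
\end{equation}
The operators $\sR_z^{L\setminus\{i\}}$ and $\sR_z^L$ agree on functions that do not depend on coordinate $i$. So Jensen's inequality gives $\sE_ig_{b,i}^2\leq\sR_z^L\sE_i(\Delta_iG_b)^2$ and, for $i\in S_a$,
\[ \sE_{S_a}(\Delta_jg_{b,i})^2\leq\sR^L_z\sE_{S_a}(\Delta_i\Delta_jG_b)^2. \]
By Lemma \ref{derivatives}, for every index $b$ and at every point,
\begin{equation}\label{gbounds}
\sum_{i\in L}\sE_ig_{b,i}^2\leq\frac1\tau,\qquad k\E_a\sum_{i\in S_a\cap L}\ \sum_{j\in S_a\setminus\{i\}}\sE_{S_a}(\Delta_jg_{b,i})^2\leq\frac1{\tau^3}.
\end{equation}
Since $V_i^2\leq k\E_bg_{b,i}^2$, the first bound yields $\sum_{i\in L}v_i\leq k/\tau$.

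Let $L'=\{i\in L:v_i\leq\gamma\}$. Then $|L\setminus L'|\leq k/(\tau\gamma)$. By the first bound in \eqref{twobounds}, each element of $L\setminus L'$ contributes at most $\sqrt2\gamma^2h$ to the sum in \eqref{interpolation}, so together they contribute $o(kh)$. In view of \eqref{criterion}, the following lemma proves \eqref{light}.

\begin{lemma}
We have $\sum_{i\in L'}v_i=o(k)$.
\end{lemma}
\begin{proof}
We work in the Hilbert space $\mathcal{H}=\bigoplus_{i\in L'}L^2(\nu_i)$. The vector $g_a=(g_{a,i})_{i\in L'}$ is an $\mathcal{H}$-valued function of the coordinates in $S_a$. Its components outside $S_a$ vanish, and $\|g_a\|^2\leq1/\tau$. Put $W=(V_i-\bar V_i)_{i\in L'}$, and let $W_a$ be obtained from $W$ by setting the components outside $S_a$ to zero.

Let $a$ be a random index with law $(w_a)$, independent of $\xi\sim\tQ$, and put $Z=\langle g_a(\xi),W_a(\xi)\rangle$. As $W$ is centred,
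\[ \sum_{i\in L'}v_i=\E\|W\|^2=k\,\E[Z]. \]
Furthermore $\E[Z^2]\leq\tau^{-1}\E\|W_a\|^2\leq\tau^{-2}$. It is therefore enough to show that $Z\to0$ in probability. We do this in three steps.

\emph{Step 1: $W_a$ is nearly orthogonal to any independent vector.} Let $\Gamma$ be the covariance operator of $W$, with blocks $\Gamma_{ij}$. For a unit vector $y\in\mathcal{H}$, Lemma \ref{noisy}(b) gives
\[ \langle y,\Gamma y\rangle=\Var_{\tQ}\big(k\E_a\langle y,g_a\rangle\big)\leq\frac{k}{\lambda\tau}\,\E_a\sum_{i\in S_a\cap L'}\|y_i\|^2\leq\frac1{\lambda\tau}. \]
The trace of $\Gamma$ is at most $k/\tau$, so its Hilbert-Schmidt norm satisfies $\|\Gamma\|_{HS}^2\leq k/(\lambda\tau^2)$. Also $\|\Gamma_{ii}\|_{HS}\leq v_i\leq\gamma$. Let $\Gamma_a$ be the covariance operator of $W_a$ for a fixed index $a$. The bound on the codegrees gives
\[ \E_a\|\Gamma_a\|_{HS}^2\leq\frac\kappa k\sum_{i\neq j}\|\Gamma_{ij}\|_{HS}^2+\frac1k\sum_i\|\Gamma_{ii}\|_{HS}^2\leq\frac{\kappa}{\lambda\tau^2}+\frac\gamma\tau. \]
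Hence, if $\xi'$ has law $\nu$ and is independent of $(a,\xi)$, then
\begin{equation}\label{stepone}
\E\big[\langle g_a(\xi'),W_a(\xi)\rangle^2\big]\leq\tau^{-1}\E_a\|\Gamma_a\|_{HS}\to0.
\end{equation}

\emph{Step 2: $W_a$ hardly depends on the coordinates in $S_a$.} Let $W_a'$ have the components $\sE_{S_a\setminus\{i\}}V_i-\bar V_i$ for $i\in S_a\cap L'$, and zero elsewhere. As an $\mathcal{H}$-valued function, it depends only on the coordinates outside $S_a$. Denote by $\P_1$ the law of $(a,\xi)$, and by $\P_2$ the law obtained from it by resampling the coordinates in $S_a$ according to $\nu_{S_a}$. By \eqref{ES},
\[ \E_{\P_2}\|W_a-W_a'\|^2\leq\tQ\Big[\E_a\sum_{i\in S_a\cap L'}\ \sum_{j\in S_a\setminus\{i\}}\sE_{S_a}(\Delta_jV_i)^2\Big]. \]
For $j\neq i$, only the indices $b$ with $i,j\in S_b$ contribute to $\Delta_jV_i=k\E_b\Delta_jg_{b,i}$, and their weight is at most $\kappa/k$. Thus $(\Delta_jV_i)^2\leq\kappa k\E_b(\Delta_jg_{b,i})^2$. The second bound in \eqref{gbounds} now gives
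\begin{equation}\label{steptwo}
\E_{\P_2}\|W_a-W'_a\|^2\leq\kappa\tau^{-3}\to0.
\end{equation}

\emph{Step 3: change of measure.} By Lemma \ref{shearer}, applied to $\tQ$, and by \eqref{fisher},
\[ D(\P_1\|\P_2)\leq\E_a\sum_{i\in S_a}I_i\leq C^2/\tau. \]
By Lemma \ref{standard}(b), whatever tends to zero in probability under $\P_2$ also does so under $\P_1$. In particular \eqref{steptwo} shows that $\|W_a-W_a'\|\to0$ in probability under $\P_1$. Together with \eqref{stepone}, this shows that $\langle g_a(\xi'),W'_a(\xi)\rangle\to0$ in probability. Now $g_a$ depends only on the coordinates in $S_a$, and $W_a'$ only on the others. So this last variable has the same law as $\langle g_a,W'_a\rangle$ has under $\P_2$. Changing the measure once more, $\langle g_a,W_a'\rangle\to0$ in probability under $\P_1$. Since $|Z-\langle g_a,W_a'\rangle|\leq\tau^{-1/2}\|W_a-W_a'\|$, the lemma follows.
\end{proof}

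\subsection{The heavy coordinates}

Put $H_a=\sE_LG_a$. This kernel depends only on the coordinates in $S_a\cap B$, and $\sE_BH_a=\nu[H_a]=\nu[G_a]$. Given \eqref{light}, it remains to show that
\begin{equation}\label{heavy}
\E_a\tQ[H_a-\sE_BH_a]=o(h).
\end{equation}
Let $r=\gamma^{-5}$. By \eqref{fisher} we have $\E_a|S_a\cap B|\leq1/(\tau\gamma^4)$, so the indices with $|S_a\cap B|>r$ have total weight at most $\gamma/\tau$. Pinsker's inequality and Lemma \ref{shearer} give $\E_a\TV(\tQ_{S_a},\nu_{S_a})^2\leq h^2/2$. By the Cauchy-Schwarz inequality, these indices contribute at most $h\sqrt{\gamma/\tau}=o(h)$ in absolute value. We replace their kernels by zero.

Now use \eqref{interpolation} with $\Lambda=B$. Fix $i\in B$ and a value of the $i$-th coordinate. As a function of the other coordinates, $V_i$ has the form considered in Lemma \ref{noisy}(c). Indeed, we sum over the remaining indices $a$ with $i\in S_a$, and take $c_a=kw_a$ and $T_a=(S_a\cap B)\setminus\{i\}$. Hence $v_i\leq3r\kappa(2/\lambda)^r$, and
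\[ \sum_{i\in B}v_i\leq k\cdot\frac{3r\kappa(2/\lambda)^r}{\tau\gamma^4}=o(k), \]
because $r=(\ln\ln(1/\kappa))^5$. By \eqref{criterion} we obtain \eqref{heavy}. This proves \eqref{goal}, and with it Proposition \ref{key}. \qed

\section{Tail bounds - Proofs of the main results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{structure}]
If $s\geq k/\delta^2$, take $\nu=\mu$ and any $Q$ supported on $A$. Otherwise put $h=\sqrt{2s/k}$. Let $\kappa$ be given by Proposition \ref{key} for $\lambda=\delta^2/36$, $C=\sqrt2/\delta$ and $\eta=\delta/5$. Set $\beta_0=\min\{\kappa,\delta^2/9\}$.

We first prune the scheme. As long as some pair has codegree larger than $\kappa/k$, replace all the sets that contain it by the empty set. In $\lceil k\rceil$ steps we would alter sets of total weight more than $\kappa\geq\beta$, contrary to the definition of the overlap. So the procedure stops earlier, and the altered sets have total weight at most $\beta$.

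Let $Q$ be given by Lemma \ref{existence} for the pruned scheme, and let $\pi$ be the product of its marginals. Then
\[ D(Q\|\pi)+D(\pi\|\mu)=D(Q\|\mu)\leq\frac s{1-2\lambda}\leq kh^2. \]
Consider $\E_a\TV(Q_{S_a},\pi_{S_a})$ for the original scheme. By Proposition \ref{key}, the unaltered sets contribute at most $\delta h/5\leq(\delta/3)\sqrt{s/k}$. By the inequalities of Cauchy-Schwarz, Pinsker and Shearer, the altered sets contribute at most $\sqrt{\beta h^2/2}\leq(\delta/3)\sqrt{s/k}$.

Finally, apply Lemma \ref{shrink} with $\eta=2\lambda$. It gives a product measure $\nu$ with $D(\nu\|\mu)\leq s$ and
\[ \E_a\TV(\pi_{S_a},\nu_{S_a})\leq2\sqrt{\lambda s/k}=(\delta/3)\sqrt{s/k}. \]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume first that the $\xi_i$ take finitely many values, and let $A$ be the event in \eqref{upper}. If $\mu(A)\geq e^{-s}$, then the measures of Theorem \ref{structure} satisfy
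\[ M(s)+\delta\sqrt{s/k}<Q[U]\leq\nu[U]+\E_a\TV(Q_{S_a},\nu_{S_a})\leq M(s)+\delta\sqrt{s/k}, \]
which is absurd.

In general, choose finite partitions of the $N$ spaces such that the conditional expectation $U'$ of $U$, given the cells containing $\xi_1,\ldots,\xi_N$, is as close to $U$ in $L^1(\mu)$ as we wish. Then $U'$ is a sum over the same scheme. A product measure on the cells lifts to a product measure $\nu$ whose density is constant on cells. The lift has the same relative entropy and satisfies $\nu[U]=\nu[U']$. So the function $M$ of $U'$ is at most that of $U$, and \eqref{upper} holds with $U'$ in place of $U$ and the same threshold. As the inequality defining the event is strict, the bound passes to the limit.

We turn to \eqref{lower}. Choose a product measure $\pi$ with $D(\pi\|\mu)\leq s$ and $\pi[U]\geq M(s)-(\delta/4)\sqrt{s/k}$. Lemma \ref{shrink} with $\eta=\delta^2/16$ gives a product measure $\nu$ with
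\[ D(\nu\|\mu)\leq(1-\delta^2/16)s\quad\text{and}\quad\nu[U]\geq M(s)-(\delta/2)\sqrt{s/k}. \]
By \eqref{drop}, $\Var_\nu(U)\leq1/(4k)$. So Chebyshev's inequality shows that the event $A$ in \eqref{lower} has $\nu(A)\geq1-1/(\delta^2s)$. Lemma \ref{standard}(b) yields
\[ \ln\frac1{\mu(A)}\leq\frac{(1-\delta^2/16)s+\ln2}{1-1/(\delta^2s)}, \]
and this is at most $s$ when $s\geq32\delta^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Let $\Pi$ attain the overlap, so that $|\Pi|\leq2k$. Assign each set $S_a$ that contains a member of $\Pi$ to one such member, and let $u_e$ be the total weight assigned to $e\in\Pi$. Then $\sum_eu_e=\beta$, and $\sum_{e\ni i}u_e\leq1/k$ for every $i$.

The pairs with $u_e\geq\beta/(4k)$ carry weight at least $\beta/2$, so there are at least $\beta k/2$ of them. Each element of $[N]$ lies in at most $4/\beta$ of them. We can therefore choose greedily $n$ disjoint such pairs, where $\beta^2k/16\leq n\leq2k$. If $S_a$ is assigned to a chosen pair $e=\{i,j\}$, put
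\[ X_a=\frac{\beta}{4ku_e}\mathbf{1}_{\{\xi_i=\xi_j\}}, \]
and otherwise put $X_a=0$. Then $4kU/\beta$ counts the chosen pairs whose signs agree. Let $s=0.7n$. We have $\P[U=\beta n/(4k)]=2^{-n}>e^{-s}$.

Under a product measure $\nu$ with means $y_i$, Pinsker's inequality gives $D(\nu_i\|\mu_i)\geq y_i^2/2$. Hence
\[ \nu(\xi_i=\xi_j)=\frac{1+y_iy_j}2\leq\frac{1+D(\nu_i\|\mu_i)+D(\nu_j\|\mu_j)}2. \]
It follows that $M(s)\leq0.85\,\beta n/(4k)$. It remains to note that
\[ 0.15\,\frac{\beta n}{4k}\geq\frac{0.15\,\beta^2}{16}\sqrt{n/k}>\frac{\beta^2}{100}\sqrt{s/k}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Corollary \ref{bernstein}]
It suffices to show that $M(s)\leq\E[U]+\sigma\sqrt{2s}+2s/k$. Let $\nu$ be a product measure with $D(\nu\|\mu)\leq s$, and let $\nu^z$ be the product of the measures $\nu_i^z=\mu_i+z(\nu_i-\mu_i)$. For $0<z<1$, let $\ell_i$ be the density of $\nu_i-\mu_i$ with respect to $\nu_i^z$, and put $\chi_i(z)=\nu_i^z[\ell_i^2]$. Under $\nu^z$ the $\ell_i$ are independent and centred. So the polynomial $\psi_a(z)=\nu^z[X_a]$ satisfies
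\[ \psi_a''(z)=\nu^z\Big[\big(X_a-\tfrac12\big)\sum_{i,j\in S_a,\ i\neq j}\ell_i\ell_j\Big]\leq\sum_{i\in S_a}\chi_i(z), \]
by the Cauchy-Schwarz inequality. Taylor's formula for $x\ln x$ shows that $\int_0^1(1-z)\chi_i(z)\,dz=D(\nu_i\|\mu_i)$. Applying Taylor's formula to $\psi_a$ and averaging over $a$, we get
\[ \nu[U]-\E[U]\leq\sum_i\nu_i[f_i]+\frac sk,\qquad\text{where } f_i=\E[U|\xi_i]-\E[U]. \]
Since $|kf_i|\leq1$, Lemma \ref{standard}(c) gives, for $0<\theta<3$,
\[ k\sum_i\nu_i[f_i]\leq\frac s\theta+\frac{\theta k^2\sigma^2}{2(1-\theta/3)}. \]
If $\sigma=0$ the left side vanishes. Otherwise we choose $1/\theta=1/3+k\sigma/\sqrt{2s}$, and the right side becomes $k\sigma\sqrt{2s}+s/3$.
\end{proof}

\section{Some applications}\label{applications}

We end with two cases in which $M$ can be evaluated. Call a $k$-scheme \emph{regular of order $\ell$} if all its sets have $\ell$ elements and every $i\in[N]$ lies in sets of total weight exactly $1/k$. In that case $N=k\ell$. Let $\Phi$ be the standard normal distribution function.

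\begin{prop}\label{majority}
Consider a sequence of regular $k$-schemes of order $\ell$, with $k\to\infty$, $\ell\to\infty$ and $\beta\to0$. Let the $\xi_i$ be independent fair signs, and let $X_a$ be the indicator of $\sum_{i\in S_a}\xi_i>0$. Then, for every fixed $t\in(1/2,1)$,
\[ \P[U\geq t]=\exp\Big(-(1+o(1))\,\frac k2\,\Phi^{-1}(t)^2\Big). \]
\end{prop}
\begin{proof}
By Corollary \ref{ldp} it is enough to show that $M(xk)\to\Phi(\sqrt{2x})$ for every $x>0$. Let $\nu$ be a product measure with $D(\nu\|\mu)\leq xk$, and put $D_a=D(\nu_{S_a}\|\mu_{S_a})$. By Pinsker's inequality, $\sum_{i\in S_a}\xi_i$ has mean at most $\sqrt{2\ell D_a}$ and variance at least $\ell-2D_a$ under $\nu$. It follows that, uniformly in $\nu$ and $a$,
\[ \nu[X_a]\leq\Phi(\sqrt{2D_a})+o(1). \]
For $D_a\leq\ell^{1/4}$ this is the Berry-Esseen theorem, and for larger $D_a$ it is trivial. The function $\Phi(\sqrt{2y})$ is concave and increasing, and $\E_aD_a\leq x$. Hence $M(xk)\leq\Phi(\sqrt{2x})+o(1)$.

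Conversely, fix $0<x'<x$ and give every sign the mean $\sqrt{2x'/\ell}$. The relative entropy is $(1+o(1))x'k$, and the mean of $U$ tends to $\Phi(\sqrt{2x'})$.
\end{proof}

For example, colour the points of a projective plane of order $q$ red or blue at random. The probability that red has a majority on at least a fraction $t$ of the lines is $\exp(-(1+o(1))q\,\Phi^{-1}(t)^2/2)$ as $q\to\infty$. The rate $\Phi^{-1}(t)^2/2$ is unbounded as $t\to1$, whereas the rate for fair coin tosses never exceeds $\ln2$.

Our last result concerns the number of independent sets of a given, possibly very large, size in a random graph.

\begin{prop}
Fix $0<b<c$. Suppose that $d\to\infty$ and $d=o(n)$, and let $p=c/\binom d2$. Let $U$ be the proportion of the $d$-element vertex sets that are independent in $\mathcal{G}(n,p)$, so that $\E[U]\to e^{-c}$. Then
\[ \P\big[U\geq e^{-b}\big]=\exp\Big(-(1+o(1))\,\frac{n^2}{d^2}\Big(b\ln\frac bc-b+c\Big)\Big). \]
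\end{prop}
\begin{proof}
Put $\ell=\binom d2$ and $g(y)=y\ln(y/c)-y+c$. This function is strictly decreasing on $[0,c]$. By Section \ref{examples} we have $k\sim n^2/d^2$ and $\beta\to0$. By Corollary \ref{ldp}, it is enough to show that $M(g(y)k)\to e^{-y}$ for every $y\in(0,c)$.

For $y'\in(y,c)$, the constant edge probability $y'/\ell$ has relative entropy $(1+o(1))g(y')k$ and gives $U$ the mean $e^{-y'}+o(1)$. This proves the lower bound.

For the upper bound, let $\nu$ have edge probabilities $q_e$ and relative entropy at most $g(y)k$. We may assume that $q_e\leq p$ for all $e$, since replacing $q_e$ by $\min\{q_e,p\}$ does not raise the entropy and does not lower $\nu[U]$. Let $Y=\sum_{e\subseteq S}q_e$, where $S$ is a uniformly random set of $d$ vertices. By convexity, and because $D(q\|p)\geq q\ln(q/p)-q+p$ for Bernoulli laws, the relative entropy of $\nu$ is at least $kg(\E[Y])$. Hence $\E[Y]\geq y$. The events $\{e\subseteq S\}$ and $\{e'\subseteq S\}$ are negatively correlated when $e$ and $e'$ are disjoint, so $\Var(Y)\leq2d\ell p^2\to0$. Therefore
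\[ \nu[U]\leq\E\big[e^{-Y}\big]\leq e^{-y}+o(1).\qedhere \]
\end{proof}

It would be interesting to know whether Theorem \ref{main} holds with $\beta_0(\delta)$ polynomial in $\delta$.

\end{document}
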